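\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathds{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\ol}{\overline}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of Optimal Learning under Hybrid Feedback
for Wireless Panoramic Scene Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server that streams a panoramic scene over a wireless link must learn which portion of the scene to send. It observes viewport coverage for every portion, but transmission success only for the portion it sent. Wu, Steiger, Li, and Srikant proved that their algorithm AdaPort attains the optimal logarithmic regret constant under this hybrid feedback. We give a shorter proof of their theorem, for the same algorithm and under the same assumptions. It rests on one telescoping identity for Bernoulli likelihood ratios. Together with the Cauchy--Schwarz inequality, the identity bounds the posterior odds of underestimating the optimal arm, which is the hard step in the analysis of Thompson Sampling. It also controls the empirical means at both feedback levels, so no binomial estimate or separate concentration inequality is needed. The proof gives explicit finite-time constants and applies to every prior with full support. We also include a short proof of the matching lower bound.
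\end{abstract}

\section{Introduction}
\label{sec:intro}

A virtual reality headset displays only a small part of the surrounding scene, and a wireless link can rarely carry the whole scene within a frame deadline. An edge server therefore predicts where the user will look and sends a portion around that direction. A large portion is more likely to cover the viewport, and a small one is more likely to arrive in time. A frame is useful only if both happen, and the server has to learn both probabilities as it runs.

Wu et al.~\cite{wu} pointed out that the two outcomes are observed differently. The user's head pose reveals the coverage outcome of all portions, while the transmission outcome is seen for one portion only. They call this \emph{2/F/B feedback}, for two levels, one full-information and one bandit. Their algorithm, AdaPort, ranks portions by the product of an empirical coverage rate and a Thompson sample of the transmission rate. Their main theorem is a regret upper bound for AdaPort that matches their lower bound asymptotically.

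When coverage always succeeds, AdaPort reduces to Bernoulli Thompson Sampling after the first timeslot. Any proof must therefore face the main difficulty of that algorithm: a few early failures can leave the optimal arm unplayed for a long time. The cost of this delay is governed by the posterior odds that the arm's sample falls below a threshold. The proofs in \cite{ag,wu} write these odds in terms of a binomial distribution function and estimate their mean over several ranges of the success count. We instead bound the odds by an average of likelihood ratios, each of which shrinks in expectation by a known factor whenever the arm is played. Our contributions are the following:
\begin{enumerate}
\item We bound the expected sum of the posterior odds by a telescoping argument and the Cauchy--Schwarz inequality (Lemma~\ref{lem:main}). There is no case distinction on the success count, the sample size, or the success rate.
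\item We deduce the upper bound of \cite[Theorem~2]{wu} at full strength (Theorem~\ref{thm:upper}), including bounded exploration of arms whose coverage rate is below the optimal reward. The proof uses one lemma and one tolerance parameter, and all of its constants are explicit.
\item We derive the lower bound of \cite[Theorem~1]{wu} from Jensen's inequality (Theorem~\ref{thm:lower}). This is a variant of a known argument, included so that the proof of optimality is self-contained.
\end{enumerate}

\emph{Note on Notation}: We write $[N]=\{1,\dots,N\}$, and $\id\{\cdot\}$ for an indicator. Logarithms are natural. The Bernoulli relative entropy is $d(p,q)\triangleq p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. We set $0\log0=0$, $0^0=1$, $1/\infty=0$, and $d(p,1)=\infty$ for $p<1$.

\section{Related Work}
\label{sec:related}

This section describes the earlier proofs and the ideas that we borrow. None of the results cited here is assumed in our proofs.

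\subsection{Regret Analysis of Thompson Sampling}

Kaufmann et al.~\cite{kkm} proved that Bernoulli Thompson Sampling attains the lower bound of Lai and Robbins~\cite{lr}, and Korda et al.~\cite{korda} extended this to exponential families with the Jeffreys prior. Agrawal and Goyal~\cite{ag} found a simpler proof. It charges each timeslot in which the optimal arm is underestimated to a play of that arm, at a price equal to the posterior odds \cite[Lemma~1]{ag}. We keep this exchange, as well as their device of setting aside the first $O(\log T)$ plays of a suboptimal arm.

What we replace is the estimate of the odds. In \cite[Lemma~4]{ag}, a binomial sum is divided into four ranges and bounded with sharp estimates of partial binomial sums. The closest work, \cite[Lemma~4]{wu}, needs only two ranges. It uses the Beta--binomial identity, a pointwise likelihood-ratio bound for small counts, and a Chernoff bound for large counts, and it treats success rate one separately. Gulati et al.~\cite{gulati} use a similar split. Baudry et al.~\cite{baudry} simplify the analysis by modifying the selection rule, which is not an option when the algorithm is given.

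\subsection{Likelihood Ratios in Sequential Inference}

It is classical that a Bernoulli likelihood ratio is a supermartingale under a one-sided hypothesis; see Gr\"unwald and Koolen~\cite{gk} for a recent account. Restricting the denominator of a posterior to a small set and then using convexity is standard in the theory of posterior consistency \cite{schwartz,ggv}. For Thompson Sampling over countably many models, Liu and Li~\cite{liuli} use the fact that the reciprocal of the posterior mass of the true model is a martingale. Our argument combines these ideas. Its particular feature is that the small set lies strictly between the threshold and the true rate. Each likelihood ratio then has a strictly negative drift, and the accumulated drift is a constant multiple of the sum that we need to bound.

\section{System Model}
\label{sec:model}

\subsection{Online Learning under 2/F/B Feedback}

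We use the model of \cite{wu}. There are $N\ge2$ portions, or \emph{arms}. In timeslot $t$, arm $i$ has a prediction (coverage) outcome $X_i(t)\in\{0,1\}$ with mean $\alpha_i\in[0,1]$ and a transmission outcome $Y_i(t)\in\{0,1\}$ with mean $\beta_i\in[0,1]$. The pairs of vectors $(\mathbf X(t),\mathbf Y(t))$ are i.i.d.\ in $t$. Within a timeslot, $\mathbf X(t),Y_1(t),\dots,Y_N(t)$ are independent, while the components of $\mathbf X(t)$ may have any joint law.

The server chooses an arm $i(t)$ using its past observations and independent internal randomness. It earns $X_{i(t)}(t)Y_{i(t)}(t)$ and observes $\mathbf X(t)$ and $Y_{i(t)}(t)$. Let $\cF_t$ be generated by the history $(i(\tau),\mathbf X(\tau),Y_{i(\tau)}(\tau))_{\tau\le t}$. The arm $i^*$ that maximizes $\alpha_i\beta_i$ is assumed unique, so $\mu\triangleq\alpha_{i^*}\beta_{i^*}>0$. With $\Delta_i\triangleq\mu-\alpha_i\beta_i$ and $n_i(T)\triangleq\sum_{t\le T}\id\{i(t)=i\}$, the regret is
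\begin{equation}
\label{eq:regret}
R(T)=\sum_{i\ne i^*}\Delta_i\,\bE[n_i(T)].
\end{equation}

\subsection{A Common Description of the Two Feedback Levels}

A \emph{signal} consists of outcomes $W_t$, indicators $I_t$ of whether they are observed, and a rate $p$. Each arm $j$ has two signals:
\[
(W_t,I_t,p)=
\begin{cases}
(X_j(t),\,1,\,\alpha_j)&\text{(prediction signal)},\\
(Y_j(t),\,\id\{i(t)=j\},\,\beta_j)&\text{(transmission signal)}.
\end{cases}
\]
Both satisfy
\begin{equation}
\label{eq:signal}
\Pr(W_t=1\mid\cF_{t-1},I_t)=p.
\end{equation}
For a given signal, let $S_t\triangleq\sum_{\tau<t}I_\tau W_\tau$ and $F_t\triangleq\sum_{\tau<t}I_\tau(1-W_\tau)$ count the observed successes and failures. Its empirical mean and likelihood are
\[
\ol p_t\triangleq\frac{S_t}{S_t+F_t},\qquad
L_t(u)\triangleq u^{S_t}(1-u)^{F_t}\quad(0\le u\le1),
\]
with $\ol p_t=0$ if nothing has been observed. Both are $\cF_{t-1}$-measurable. Since $(\log L_t)'(u)=(S_t+F_t)(\ol p_t-u)/(u(1-u))$ on $(0,1)$,
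\begin{equation}
\label{eq:unimodal}
L_t\text{ is nondecreasing on }[0,\ol p_t]\text{ and nonincreasing on }[\ol p_t,1].
\end{equation}

\section{Algorithm Design}
\label{sec:algorithm}

We recall AdaPort from \cite{wu}. Write $\ol\alpha_j(t)$ and $\ol\beta_j(t)$ for the empirical means of the prediction and transmission signals of arm $j$. In timeslot $t$, AdaPort draws for each arm $j$ a sample $\theta_j(t)\sim\operatorname{Beta}(S_t+1,F_t+1)$, using the counts of that arm's transmission signal. Thus, given $\cF_{t-1}$, the density of $\theta_j(t)$ is proportional to that signal's likelihood $L_t$. The samples are conditionally independent across arms. AdaPort then plays
\begin{equation}
\label{eq:rule}
i(t)\in\argmax_{j\in[N]}\ \ol\alpha_j(t)\,\theta_j(t),
\end{equation}
with any fixed rule for ties.

\section{Performance Analysis}
\label{sec:analysis}

We first state the lower bound, which identifies the best possible constant, and then prove that AdaPort attains it. Both theorems are due to Wu et al.~\cite{wu}.

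\subsection{Regret Lower Bound under 2/F/B Feedback}

\begin{theorem}[Lower bound]
\label{thm:lower}
Suppose that an algorithm has regret $o(T^\delta)$ for every $\delta>0$ on every instance of the model. Then, on every instance,
\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ \ge
\sum_{i\ne i^*:\ \alpha_i>\mu}\frac{\Delta_i}{d(\beta_i,\mu/\alpha_i)}.
\]
\end{theorem}

The proof raises one transmission rate until its arm becomes optimal, and compares the two instances by Jensen's inequality. It is given in Appendix~\ref{app:lower}.

\subsection{Regret Upper Bound of AdaPort}

\begin{theorem}[Upper bound]
\label{thm:upper}
On every instance, AdaPort satisfies
\[
\limsup_{T\to\infty}\frac{R(T)}{\log T}\ \le
\sum_{i\ne i^*:\ \alpha_i>\mu}\frac{\Delta_i}{d(\beta_i,\mu/\alpha_i)}.
\]
Moreover, $\sup_T\bE[n_i(T)]<\infty$ for every arm with $\alpha_i<\mu$.
\end{theorem}

The proof uses the following lemma, which is proved in Appendix~\ref{app:lemma}. Part (a) is a telescoping sum, and parts (b) and (c) are consequences of it.

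\begin{lemma}
\label{lem:main}
Consider any signal with rate $p$, under any algorithm, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $u\in[0,1]$ and $v$ lies strictly between $u$ and $p$, then
\[
\sum_{t=1}^\infty\bE\left[I_t\,\frac{L_t(u)}{L_t(v)}\right]\le\frac1{4(v-u)(p-v)}.
\]
\item[(b)] Each of the sums $\sum_{t=1}^\infty\Pr(I_t=1,\ \ol p_t\ge p+\epsilon)$ and $\sum_{t=1}^\infty\Pr(I_t=1,\ \ol p_t\le p-\epsilon)$ is at most $1/\epsilon^2$.
\item[(c)] If $x\triangleq p-3\epsilon>0$, then the posterior odds $O_t\triangleq\int_0^xL_t(u)\,du\big/\int_x^1L_t(v)\,dv$ satisfy
\[
\sum_{t=1}^\infty\bE[I_tO_t]\le\frac{\log(1/\epsilon)}{4\epsilon^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $i\ne i^*$. For $0<\epsilon<\min\{\alpha_{i^*},\beta_{i^*}/3\}$, put
\[
x\triangleq\beta_{i^*}-3\epsilon,\qquad
y\triangleq\frac{(\alpha_{i^*}-\epsilon)\,x}{\alpha_i+\epsilon},\qquad
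z\triangleq\beta_i+2\epsilon.
\]
The numerator of $y$ increases to $\mu$ as $\epsilon\downarrow0$, and $\mu>\alpha_i\beta_i$. We may therefore take $\epsilon$ so small that $y\ge1$ if $\alpha_i<\mu$, and $z<y<1$ if $\alpha_i\ge\mu$.

Let $M_t\triangleq\max_{j\ne i^*}\ol\alpha_j(t)\theta_j(t)$, and define the events
\begin{align*}
A_t&\triangleq\{\ol\alpha_{i^*}(t)\le\alpha_{i^*}-\epsilon\}\cup\{\ol\alpha_i(t)\ge\alpha_i+\epsilon\},\\
B_t&\triangleq\{M_t<\ol\alpha_{i^*}(t)\,x,\ \theta_{i^*}(t)\le x\},\\
C_t&\triangleq\{i(t)=i,\ \theta_i(t)>y\}.
\end{align*}
If $i(t)=i$ and neither $A_t$ nor $C_t$ occurs, then \eqref{eq:rule} gives
\[
\ol\alpha_{i^*}(t)\theta_{i^*}(t)\le M_t=\ol\alpha_i(t)\theta_i(t)
\le(\alpha_i+\epsilon)y=(\alpha_{i^*}-\epsilon)x<\ol\alpha_{i^*}(t)\,x,
\]
so $B_t$ occurs. Hence
\begin{equation}
\label{eq:split}
\bE[n_i(T)]\le\sum_{t=1}^T\bigl(\Pr(A_t)+\Pr(B_t)+\Pr(C_t)\bigr).
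\end{equation}

\emph{(i) A prediction rate is misestimated.} Lemma~\ref{lem:main}(b), applied to the prediction signals of $i^*$ and $i$, gives $\sum_t\Pr(A_t)\le2/\epsilon^2$.

\emph{(ii) The sample of the optimal arm is too low.} Let $O_t$ be the odds in Lemma~\ref{lem:main}(c) for the transmission signal of $i^*$. Given $\cF_{t-1}$, the value $\ol\alpha_{i^*}(t)$ is fixed and $\theta_{i^*}(t)$ is independent of $M_t$. Therefore
\begin{align*}
\Pr(B_t\mid\cF_{t-1})
&=O_t\Pr\bigl(M_t<\ol\alpha_{i^*}(t)\,x,\ \theta_{i^*}(t)>x\mid\cF_{t-1}\bigr)\\
&\le O_t\Pr\bigl(i(t)=i^*\mid\cF_{t-1}\bigr),
\end{align*}
because the event in the first line makes $i^*$ the unique maximizer in \eqref{eq:rule}. This is the exchange of \cite{ag}. Taking expectations and applying Lemma~\ref{lem:main}(c) gives $\sum_t\Pr(B_t)\le\log(1/\epsilon)/(4\epsilon^2)$.

\emph{(iii) The sample of arm $i$ is too high.} If $\alpha_i<\mu$, then $y\ge1$ and $C_t$ is empty. Otherwise $z<y<1$. Put $m\triangleq\log T/d(z,y)$ and consider the transmission signal of $i$. At most $m+1$ plays of $i$ have $n_i(t-1)<m$. By Lemma~\ref{lem:main}(b), the expected number of plays of $i$ with $\ol\beta_i(t)\ge\beta_i+\epsilon$ is at most $1/\epsilon^2$.

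On every remaining history, $n\triangleq n_i(t-1)\ge m$ and $\ol\beta_i(t)<z-\epsilon$. By \eqref{eq:unimodal}, $L_t$ is then nonincreasing on $[z-\epsilon,1]$, so
\begin{equation}
\label{eq:tail}
\Pr(\theta_i(t)>y\mid\cF_{t-1})
\le\frac{\int_y^1L_t(u)\,du}{\int_{z-\epsilon}^zL_t(u)\,du}
\le\frac{L_t(y)}{\epsilon L_t(z)}
\le\frac{e^{-n\,d(z,y)}}{\epsilon}
\le\frac1{\epsilon T}.
\end{equation}
The third inequality holds because $L_t(y)/L_t(z)=(y/z)^{S_t}\bigl((1-y)/(1-z)\bigr)^{n-S_t}$ is increasing in $S_t$, and $S_t\le zn$. Summing over $t$ gives $\sum_{t\le T}\Pr(C_t)\le m+1+1/\epsilon^2+1/\epsilon$.

Insert the three bounds into \eqref{eq:split}. Since $1+1/\epsilon\le1/\epsilon^2$ for $\epsilon<1/3$, we obtain, for every $T\ge1$,
\begin{equation}
\label{eq:finite}
\bE[n_i(T)]\le\frac{4+\log(1/\epsilon)}{\epsilon^2}+
\begin{cases}
0,&\alpha_i<\mu,\\
\log T/d(z,y),&\alpha_i\ge\mu.
\end{cases}
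\end{equation}
The first case is the claimed boundedness. In the second case, divide by $\log T$, let $T\to\infty$, and then let $\epsilon\downarrow0$. This gives $\limsup_T\bE[n_i(T)]/\log T\le1/d(\beta_i,\mu/\alpha_i)$. If $\alpha_i=\mu$, then $\beta_i<1$ and $d(z,y)\to\infty$, so the bound is zero. The theorem follows from \eqref{eq:regret}.
\end{proof}

\begin{remark}[comparison of the proofs]
The proof above and Appendix~\ref{app:lemma} are the entire argument. They do without five tools used in \cite{wu}: the Beta--binomial identity, the Chernoff bound, Hoeffding's inequality, Pinsker's inequality, and the stack-of-rewards construction. The four tolerances of \cite{wu} become one. The split of the binomial sum disappears, along with its two auxiliary thresholds and the separate case $\beta_{i^*}=1$. The sum of the odds, which is shown in \cite{wu} to be finite, is bounded explicitly.
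\end{remark}

\begin{remark}[other priors]
\label{rem:prior}
Suppose that $\theta_j(t)$ is drawn from the law proportional to $L_t(u)\,\pi_j(du)$, where $\pi_j$ is a probability measure on $[0,1]$ with full support. The uniform prior entered the proof only through the lengths of two intervals. In \eqref{eq:tail}, the factor $1/\epsilon$ becomes $1/\pi_i([z-\epsilon,z])$. In \eqref{eq:cs} below, the factor $1/\epsilon^2$ becomes $1/\pi_{i^*}(J)^2$, and the bound in step (ii) becomes $1/(4\epsilon^2\pi_{i^*}(J))$ because $(v-u)(p-v)\ge\epsilon^2$ there. Only the additive constant in \eqref{eq:finite} changes, so Theorem~\ref{thm:upper} holds for all such priors.
\end{remark}

\section{Conclusion and Future Work}

We derived the asymptotic optimality of AdaPort from the one-step drift of a Bernoulli likelihood ratio. The same calculation controls the full-information estimates, the bandit estimates, and the time lost to an underestimated optimal arm. It relies on the conditional success rate in \eqref{eq:signal} being constant. A natural next question is whether a similar identity can handle the temporally correlated losses measured in \cite{wu}.

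\section*{Use of Generative AI Disclosure}

This paper was written by Claude, an AI system developed by Anthropic.

\appendices

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The change of instance is that of \cite{lr,wu}. Applying it to the number of plays, rather than to an event, is an idea of Garivier et al.~\cite{gms}. The Jensen step is the elementary half of the Donsker--Varadhan formula.

Fix $i\ne i^*$ with $\alpha_i>\mu$, and fix $b\in(\mu/\alpha_i,1)$. Form a second instance by replacing $\beta_i$ with $b$, and mark its quantities with a prime. Arm $i$ is its unique optimal arm. With $n\triangleq n_i(T)$, the hypothesis gives, for every $\delta>0$,
\begin{equation}
\label{eq:consistent}
\bE[n]\le\frac{R(T)}{\Delta_i}=o(T),\qquad
\bE'[T-n]\le\frac{R'(T)}{\alpha_ib-\mu}=o(T^\delta).
\end{equation}

The probability of a history of length $T$ is a product of factors for the choices, the prediction vectors, and the observed transmission outcomes. Only the factors for the transmission signal of $i$ differ between the two instances. So, for every history of positive probability in the first instance, its probability in the second is obtained by multiplying by $\Lambda\triangleq L_{T+1}(b)/L_{T+1}(\beta_i)$. By \eqref{eq:signal}, each play of $i$ adds $-d(\beta_i,b)$ to $\log\Lambda$ in conditional expectation, so $\bE[\log\Lambda]=-d(\beta_i,b)\,\bE[n]$.

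Let $K\triangleq T+1-n\in[1,T+1]$. The logarithm lies above its chord on this interval, so $\log K\ge(1-n/T)\log(T+1)$. By Jensen's inequality,
\begin{align*}
\log\bE'[K]\ge\log\bE[\Lambda K]&\ge\bE[\log\Lambda]+\bE[\log K]\\
&\ge-d(\beta_i,b)\,\bE[n]+\Bigl(1-\frac{\bE[n]}T\Bigr)\log(T+1).
\end{align*}
By \eqref{eq:consistent}, the left side is $o(\log T)$ and the last term is $(1+o(1))\log T$. Hence $\liminf_T\bE[n_i(T)]/\log T\ge1/d(\beta_i,b)$. Let $b\downarrow\mu/\alpha_i$ and apply \eqref{eq:regret}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:main}}
\label{app:lemma}

\emph{(a)} Since $0<v<1$, the ratio $\Lambda_t\triangleq L_t(u)/L_t(v)$ is well defined. It is nonnegative, it takes finitely many values for each $t$, and $\Lambda_1=1$. If $I_t=0$, then $\Lambda_{t+1}=\Lambda_t$. If $I_t=1$, then $\Lambda_t$ is multiplied by $u/v$ after a success and by $(1-u)/(1-v)$ after a failure. By \eqref{eq:signal}, this factor has conditional mean
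\[
p\,\frac uv+(1-p)\,\frac{1-u}{1-v}=1-\kappa,\qquad
\kappa\triangleq\frac{(v-u)(p-v)}{v(1-v)}\ge4(v-u)(p-v)>0.
\]
Therefore
\[
\kappa\,\bE[I_t\Lambda_t]=\bE[\Lambda_t]-\bE[\Lambda_{t+1}].
\]
The right side telescopes, which gives $\kappa\sum_t\bE[I_t\Lambda_t]\le1$.

\emph{(b)} Put $u=p\pm\epsilon$ and $v=p\pm\epsilon/2$, with the sign of the deviation in question. If $u\notin[0,1]$, that deviation is impossible. Otherwise, whenever it occurs, $u$ lies between $v$ and $\ol p_t$, so $L_t(u)/L_t(v)\ge1$ by \eqref{eq:unimodal}. The claim follows from (a), since $4(v-u)(p-v)=\epsilon^2$.

\emph{(c)} Let $J\triangleq[x+\epsilon,\,p-\epsilon]$, the middle third of $[x,p]$, which has length $\epsilon$. The Cauchy--Schwarz inequality gives $\epsilon^2\le\int_JL_t(v)\,dv\int_JL_t(v)^{-1}\,dv$. Hence
\begin{equation}
\label{eq:cs}
O_t\le\frac{\int_0^xL_t(u)\,du}{\int_JL_t(v)\,dv}
\le\frac1{\epsilon^2}\int_J\int_0^x\frac{L_t(u)}{L_t(v)}\,du\,dv.
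\end{equation}
Throughout this double integral, $\epsilon\le v-u\le1$ and $p-v\ge\epsilon$. Multiply by $I_t$, take expectations, and sum over $t$. All terms are nonnegative, so we may apply (a) under the integral signs:
\[
\sum_{t=1}^\infty\bE[I_tO_t]
\le\frac1{\epsilon^2}\int_J\int_0^x\frac{du\,dv}{4\epsilon\,(v-u)}
\le\frac1{4\epsilon^2}\int_\epsilon^1\frac{dr}r
=\frac{\log(1/\epsilon)}{4\epsilon^2}.
\]
This proves the lemma.\hfill$\square$

\end{document}
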